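# Latent Dynamics Models across shocks: viscosity-independent latent dimension and a convexity dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing approximation theorems for Latent Dynamics Models (LDMs) postulate exact finite-dimensional latent dynamics and concern constant parameters. We study the latent dimension needed when a convection-dominated equation is driven by arbitrary bounded time-dependent signals.

We consider one-dimensional scalar balance laws on a finite time interval, with analytic flux, analytic periodic source profiles and initial data of bounded variation. Write $\ell=\log(1/\varepsilon)$. For Burgers' equation with viscosity $\nu\in[0,1]$, we construct an LDM of accuracy $\varepsilon$ and dimension $O((1+\nu\ell)\ell^2)$, with a constant independent of $\nu$. The construction also covers the potential of gradient-forced Burgers flows in any space dimension, with bounded latent trajectories and a 1-Lipschitz decoder.

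For inviscid equations we prove a dichotomy. If the flux is convex or concave, $O(\ell^2)$ latent variables suffice, and the exponent 2 is optimal in the worst case. For every other analytic flux, some Riemann problem driven by one scalar signal requires $\Omega(\varepsilon^{-1/2})$ latent variables, whatever the decoder. The results concern latent dimension, not decoder size or training.

## 1. Introduction

Nonlinear Model Order Reduction (MOR) is largely motivated by transport. The snapshots of a single travelling discontinuity have a Kolmogorov $n$-width of order $n^{-1/2}$ in $L^2$, so linear trial spaces are inefficient [5]. LDMs replace such spaces with a small system of Ordinary Differential Equations (ODEs) and a nonlinear decoder. Latent Dynamics Networks (LDNets) [2] feed a time-dependent signal $\mu(t)$ to the ODE and decode its state by a neural field.

Tomada, Pichi and Rozza [1] organize these models by the way the latent state conditions the decoder. Their formulation admits signals, and their first benchmark is Burgers' equation at small viscosity. Their Universal Approximation Theorem, however, takes $\mu$ constant and rests on a *perfect embedding assumption*, which supplies the latent dynamics and its dimension in advance.

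Signals change the nature of the problem. With constant parameters, the pair $(t,\mu)$ identifies the solution. With signals, the solution depends on an entire history, which the latent state must compress as it arrives. A spatial discretization does this, but its size grows as the viscosity decreases. The question is whether a latent state can remain small when the signals are arbitrary and the solution contains shocks.

We answer this question for one-dimensional scalar balance laws with analytic flux and analytic periodic sources.

1. For Burgers' equation, a polylogarithmic latent dimension suffices uniformly in the viscosity, including $\nu=0$ (Theorem 3.1 and Corollary 3.2).
2. For inviscid equations, a polylogarithmic bound holds for all data exactly when the flux is convex or concave. Otherwise every LDM faces an algebraic lower bound on a suitable Riemann problem (Theorem 3.4).
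3. The exponent in the convex case is optimal for a suitable inviscid Burgers problem, which therefore has no exact finite-dimensional latent dynamics (Theorem 3.7).

Section 2 sets up the problem, Section 3 states and discusses the results, and Section 4 lists their limitations. The main proofs are in Appendices A and B.

### 1.1. Related works

The approximation theorems in [1, 3, 4] are conditional on an embedding of the dynamics. For systems with inputs, Zuyev, Feng and Benner [6] estimate Kolmogorov widths of reachable sets of bilinear systems, and Redmann and Werner [7] build bilinear surrogates from signatures. These works do not address shocks or the vanishing viscosity limit. For convex conservation laws, the set of solutions generated by *all* bounded initial data on a bounded interval has metric entropy of order $1/\varepsilon$ [8, 9]. Our upper bounds show that signals acting through analytic profiles generate a family with far fewer degrees of freedom.

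The closest constructions use characteristics or variational formulas. Nonlinear decoders outperform linear ones on finite-parameter families of discontinuous solutions [10]. Rim and Welper [11] give low-rank neural representations of entropy solutions of unforced laws. Hopf-type formulas are realized as networks in [12], and interpolated Hamiltonian trajectories are used for classical solutions in [13]. To our knowledge, earlier work gives neither a viscosity-independent polylogarithmic dimension under arbitrary signals nor the dichotomy above.

Several ingredients are classical. We use the Hopf–Cole transformation [14], the parametrix ansatz for heat kernels [15], and the composition of short-time propagators familiar from max-plus methods [16]. The inviscid upper bound is a short consequence of the Lax–Oleinik formula. The lower bounds use Borsuk's theorem as in [17], the parametrization of sign functions associated with the Hobby–Rice theorem [18], and the known fact that shocks of nonconvex laws can emit characteristics [19].

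## 2. Latent Dynamics Models

### 2.1. Formal problem statement

Consider

$$
\partial_tu+\partial_xf(u)=\nu\,\partial_x^2u+\sum_{i=1}^{d_\mu}\mu_i(t)g_i(x)\quad\text{in }\mathbb R\times(0,T],\qquad u(\cdot,0)=u_0. \tag{1}
$$

Throughout, $f$ is real analytic on $\mathbb R$, the profiles $g_i$ are real analytic and $2\pi$-periodic, $u_0\in BV(\mathbb R)$, and $\nu\in[0,1]$. For $\nu=0$ we take the entropy solution. The set $\mathbb P$ of signals consists of all measurable maps $[0,T]\to[-1,1]^{d_\mu}$, with the $L^1$ topology.

Errors are measured on $\Omega=(-1,1)$. We take $0<\varepsilon\le10^{-2}$ and write $\ell=\log(1/\varepsilon)$. Constants $c,C>0$ may depend on the data and on $T$, but never on $\varepsilon$, $\nu$, $t$ or $\mu$.

**Definition 2.1 (Latent dimension).** An LDM of dimension $n$ consists of an initial value problem

$$
\dot s=F(t,s,\mu(t)),\qquad s(0)=s_0\in\mathbb R^n,
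$$

whose solution $s(t;\mu)$ is continuous on $[0,T]\times\mathbb P$, and an arbitrary decoder $(t,s)\mapsto u_{\rm sim}(\cdot,t\,|\,s)$. We denote by $n_\nu(\varepsilon)$ the least $n$ for which some LDM satisfies

$$
\sup_{t\in[0,T],\,\mu\in\mathbb P}\|u(\cdot,t;\mu)-u_{\rm sim}(\cdot,t\,|\,s(t;\mu))\|_{L^1(\Omega)}\le\varepsilon .
$$

The continuity requirement holds whenever solutions exist on $[0,T]$ and $F$ is locally bounded, measurable in $t$, and locally Lipschitz in $(s,\mu)$ uniformly in $t$. It therefore covers the usual dynamics networks. Decoders may be meshless or mesh-based, with any of the conditioning mechanisms of [1].

### 2.2. Two basic properties

**Lemma 2.2 (Antipodal signals).** *Let $e\mapsto(t_e,\mu_e)\in[0,T]\times\mathbb P$ be continuous on the sphere $S^N$, with $N\ge n_\nu(\varepsilon)+1$. Then some $e$ satisfies $t_e=t_{-e}$ and*

$$
\|u(\cdot,t_e;\mu_e)-u(\cdot,t_e;\mu_{-e})\|_{L^1(\Omega)}\le2\varepsilon .
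$$

*Proof.* Apply the Borsuk–Ulam theorem to $e\mapsto(t_e,s(t_e;\mu_e))$. At the resulting pair, the decoder returns the same function. ∎

**Lemma 2.3 (From the potential to the field).** *The solution of (1) satisfies $|u|\le\Lambda:=\|u_0\|_\infty+T\sum_i\|g_i\|_\infty$. Let $\psi$ be a primitive of $u(\cdot,t)$. If $|\Psi-\psi|\le\delta^2\le1$ on $[-2,2]$, then*

$$
\Big\|u(\cdot,t)-\frac{\Psi(\cdot+\delta)-\Psi}{\delta}\Big\|_{L^1(\Omega)}\le C\delta .
$$

*Proof.* The first bound is the maximum principle. For $\nu>0$, Kato's inequality gives

$$
\partial_t|u_x|+\partial_x(f'(u)|u_x|)\le\nu\,\partial_x^2|u_x|+\sum_i|g_i'|.
$$

Testing with $1/\cosh x$ and applying Gronwall's lemma bounds the variation of $u(\cdot,t)$ on $[-2,2]$ by $C$. The case $\nu=0$ follows in the limit. The difference quotient of $\psi$ is a moving average of $u$, hence within $C\delta$ of $u$ in $L^1(\Omega)$. Replacing $\psi$ by $\Psi$ changes it by at most $2\delta$. ∎

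## 3. Theoretical analysis

### 3.1. Latent dimension in the vanishing viscosity limit

We first work in $\mathbb R^d$ with the equation

$$
\partial_t\psi+\tfrac12|\nabla\psi|^2=\nu\Delta\psi+V,\qquad V(x,t)=\sum_i\mu_i(t)V_i(x),\qquad\psi(\cdot,0)=\psi_0. \tag{2}
$$

The velocity $\nabla\psi$ solves the Burgers system with force $\nabla V$. For $\nu=0$, $\psi$ is the viscosity solution.

**Theorem 3.1 (Viscosity-independent latent dimension).** *Let the $V_i$ be real analytic and $2\pi$-periodic in each variable, and let $\psi_0$ be Lipschitz. There is a constant $C$, depending only on $d$, $T$, the $V_i$ and $\operatorname{Lip}\psi_0$, such that for every $\nu\in[0,1]$ and every $\varepsilon$ there is an LDM of dimension*

$$
n\le C(1+\nu\ell)\,\ell^{2d}
$$

*whose decoder $\Psi$ satisfies*

$$
|\psi(x,t;\mu)-\Psi(x,t\,|\,s(t;\mu))|\le\varepsilon\qquad\forall(x,t,\mu)\in\mathbb R^d\times[0,T]\times\mathbb P .
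$$

*Moreover:*

1. *$s(0)=0$, and $F$ is quadratic in $s$ and affine in $\mu$, with bounded piecewise continuous coefficients in $t$;*
2. *the latent ODE depends on $\psi_0$ only through an upper bound for $\operatorname{Lip}\psi_0$;*
3. *for a weighted $\ell^1$ norm $|\cdot|_*$,*

$$
|s(t;\mu)|_*\le C,\qquad \|\Psi(\cdot,t\,|\,s)-\Psi(\cdot,t\,|\,s')\|_{L^\infty}\le|s-s'|_*\quad\forall s,s'\in\mathbb R^n .
$$

**Corollary 3.2 (Burgers' equation).** *For (1) with $f(u)=u^2/2$, it holds that $n_\nu(\varepsilon)\le C(1+\nu\ell)\ell^2$ for all $\nu\in[0,1]$.*

The latent state in Theorem 3.1 stores the logarithms of approximate short-time Hopf–Cole propagators. These functions have bounded analytic norms even while the solution develops layers of width $\nu$. The layers are created in the decoder, which composes the propagators by soft minima.

**Remark 3.3 (Stability).** It is shown in [1] that the product of the latent magnitude and the decoder's Lipschitz constant is bounded below. For the potential, property 3 bounds such a product above, independently of the tolerance and the viscosity. By property 2, one latent trajectory serves all initial conditions with a given Lipschitz bound.

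### 3.2. The convexity dichotomy

**Theorem 3.4 (Convexity dichotomy).** *Let $\nu=0$ in (1).*

1. *If $f$ is convex or concave, then $n_0(\varepsilon)\le C\ell^2$ for every choice of $u_0$ and $g_i$. The latent ODE can be taken autonomous. The decoder can be taken to be a time-independent ReLU network that receives $s$ only by concatenation with $x$ in its first layer.*
2. *If $f$ is neither convex nor concave, take $d_\mu=1$ and $g_1\equiv1$. There is a Riemann datum $u_0$ such that $n_0(\varepsilon)\ge c\,\varepsilon^{-1/2}$ for all sufficiently small $\varepsilon$.*

For a convex flux, every point of the solution can be traced back along a characteristic to $t=0$. The solution is then determined by the characteristic flow, which is analytic. Near an inflection point, a shock can instead emit characteristics. Each one carries the state of the shock at its time of emission, so the solution keeps a record of the signal.

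In the terminology of [1], weak conditioning of one layer suffices in the first case. In the second case, no choice of conditioning removes the lower bound.

**Remark 3.5 (Small viscosity).** Kuznetsov's estimate [21], whose proof is unaffected by a spatially constant source, bounds the $L^1$ distance between the viscous and inviscid solutions in part 2 by $C\sqrt\nu$. Hence $n_\nu(\varepsilon)\ge n_0(2\varepsilon)\ge c\varepsilon^{-1/2}$ for $\nu\le c\varepsilon^2$ and small $\varepsilon$. The analogue of Corollary 3.2 therefore fails for every analytic flux with an inflection point.

**Remark 3.6 (Several space dimensions).** Let $\mathbf f:\mathbb R\to\mathbb R^d$ be an analytic flux for which two values of $\mathbf f''$ are linearly independent. Then $\xi\cdot\mathbf f''$ changes sign for some unit vector $\xi$. Applying part 2 to solutions depending only on $\xi\cdot x$ gives the same lower bound in $L^1((-1,1)^d)$.

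### 3.3. Optimality of the exponent

**Theorem 3.7 (Lower bound for Burgers' equation).** *Let $f(u)=u^2/2$, $\nu=0$, $g_1\equiv1$ and $g_2(x)=2\sum_{k\ge1}e^{-k}\cos kx$. There is a bounded nondecreasing $u_0$ such that, for all sufficiently small $\varepsilon$,*

$$
c\,\frac{\ell^2}{(\log\ell)^4}\le n_0(\varepsilon)\le C\ell^2 .
$$

In particular, this problem has no exact LDM of finite dimension.

### 3.4. Comparison with linear trial spaces

The results for (1) are summarized below.

| Flux | Viscosity | Latent dimension |
|---|---|---|
| Quadratic | $0\le\nu\le1$ | $O((1+\nu\ell)\ell^2)$ for all data |
| Convex or concave | $\nu=0$ | $O(\ell^2)$ for all data, and $\ell^{2-o(1)}$ for some Burgers data |
| With an inflection point | $0\le\nu\le c\varepsilon^2$ | At least $c\varepsilon^{-1/2}$ for some data |

Clipping the decoder to $[-\Lambda,\Lambda]$ transfers the upper bounds to $L^2(\Omega)$, with different constants. In that norm, a linear trial space needs dimension of order $\varepsilon^{-2}$ for one travelling shock [5]. The same restriction applies to the width of the last hidden layer of a mesh-based decoder with linear output. Travelling shocks occur for both kinds of flux, so a slowly decaying Kolmogorov width does not decide whether a small LDM exists.

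## 4. Conclusions and future perspectives

For the balance laws considered here, the perfect embedding assumption can be replaced by explicit constructions that accept arbitrary bounded signals. Their dimension is polylogarithmic for Burgers' equation at every viscosity in $[0,1]$, and for every inviscid convex or concave law. An inflection point creates an algebraic barrier for all LDMs.

The results have several limitations. The constants depend on $T$, and the viscous construction uses the quadratic flux. Its latent ODE is stiff, and its decoder contains integrals. The network in Theorem 3.4 has size polynomial in $1/\varepsilon$. The uniform Lipschitz bound concerns the potential, not its difference quotient. We do not claim that the factor $1+\nu\ell$ or the exponent $1/2$ is sharp, and we do not address training.

A natural next problem is gas dynamics, where shocks emit waves of other families. The mechanism behind Theorem 3.4 suggests an algebraic barrier there as well.

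## Appendix A. Proofs of the upper bounds

### A.1. Proof of Theorem 3.1

**Conventions.** For multi-indices, $|\cdot|$ is the $\ell^1$ norm. By analyticity, there are $\rho\in(0,1]$ and $M\ge1$ with

$$
\sum_{i,k}(1+|k|)e^{2\rho|k|}|\widehat V_i(k)|\le M .
$$

Comparison with translates shows that $\psi(\cdot,t)$ is Lipschitz with constant $\Lambda_0=\operatorname{Lip}\psi_0+TM$.

For series $R(y,q)=\sum_{k\in\mathbb Z^d,\,\alpha\in\mathbb N_0^d}R_{k,\alpha}e^{ik\cdot y}q^\alpha$, we use the algebra norm

$$
\|R\|=\sum_{k,\alpha}|R_{k,\alpha}|e^{\rho|k|}\rho^{|\alpha|}.
$$

Spatial derivatives of such series act on $q$. The operator $\mathcal D=q\cdot\nabla$ multiplies $R_{k,\alpha}$ by $|\alpha|$. Regarding $V$ as the series $V(y+q,t)$, we have $\|V\|,\|\mathcal DV\|\le M$. Let $\Pi$ retain the terms with $|k|,|\alpha|\le K$, where the integer $K\ge1$ will be chosen at the end.

**Step 1: latent dynamics.** Divide $[0,T]$ into $J$ windows of equal length $h$, starting at $t_j=jh$, with

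$$
h\le\frac{c_0}{1+\nu K},\qquad J\le C(1+\nu K).
$$

The small constant $c_0\le1$ depends only on $d,\rho,M,\Lambda_0$. Put $\tau=he^{-2K}$. On window $j$, let $\sigma=t-t_j+\tau$, so that $0<\sigma\le2h$.

The latent state is $s=(R^0,\dots,R^{J-1})$, where each $R^j$ is a real-valued series in the range of $\Pi$. All blocks start at zero. Block $j$ is frozen outside window $j$, and on that window it solves

$$
\partial_tR=-\sigma^{-1}\mathcal DR+\nu\Delta R+\Pi\big[V-\tfrac12|\nabla R|^2\big]. \tag{3}
$$

The real dimension is at most $J(2K+1)^d(K+1)^d$. We set $|s|_*=\sum_j\|R^j\|$.

**Step 2: a priori bounds.** Write $N_r=\|\mathcal D^rR\|$. The degree bound and the Leibniz rule give

$$
\|\Delta R\|\le\rho^{-2}KN_1,\qquad\|\mathcal D\Delta R\|\le\rho^{-2}KN_2,
$$

$$
\big\||\nabla R|^2\big\|\le\rho^{-2}N_1^2,\qquad\big\|\mathcal D\tfrac12|\nabla R|^2\big\|\le\rho^{-2}N_1N_2 .
$$

The first term in (3) is diagonal and dissipative. Summing the differential inequalities for the coefficients, we obtain, almost everywhere,

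$$
\dot N_r\le M-N_{r+1}\Big(\frac1\sigma-\frac{\nu K}{\rho^2}-\frac{N_1}{\rho^2}\Big),\qquad r=0,1 .
$$

Choose $c_0$ so that $2h\nu K<\rho^2/2$ and $4Mh^2<\rho^2/2$. The bracket is then positive as long as $\sigma N_1\le\rho^2/2$. By continuation, (3) is solvable on the whole window and

$$
\|R\|,\ \|\mathcal DR\|\le M(t-t_j)\le M\sigma . \tag{4}
$$

In particular, $|s|_*\le MT$.

**Step 3: residual.** Fix a smooth function $0\le\chi(q)\le1$ that equals one for $|q|\le\rho/4$ and is supported in $|q|<\rho/3$. Put $\widetilde R=\chi R$ and

$$
E=\partial_t\widetilde R+\sigma^{-1}q\cdot\nabla\widetilde R+\tfrac12|\nabla\widetilde R|^2-\nu\Delta\widetilde R-V .
$$

Without the cutoff, this expression equals $(I-\Pi)[\frac12|\nabla R|^2-V]$, and the bracket has norm at most $C$. For real $y$ and $|q|\le\rho/3$, each discarded monomial has modulus at most $e^{-\rho K}$ times its weight in the norm.

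The terms introduced by the cutoff are bounded by (4). This includes the term $\sigma^{-1}R\,q\cdot\nabla\chi$. Hence

$$
|E|\le Ce^{-\rho K}\ \text{ for }|q|\le\rho/4,\qquad|E|\le C\ \text{ everywhere}. \tag{5}
$$

**Step 4: error on one window.** For $\nu>0$, define

$$
\mathcal T_{\sigma,R}\,\varphi(x)=-2\nu\log\int_{\mathbb R^d}\exp\Big(-\frac{\varphi(y)+A(x,y)}{2\nu}\Big)dy,
$$

$$
A(x,y)=\frac{|x-y|^2}{2\sigma}+d\nu\log(4\pi\nu\sigma)+\widetilde R(y,x-y).
$$

For $\nu=0$, define $\mathcal T_{\sigma,R}\,\varphi(x)=\min_y[\varphi(y)+A(x,y)]$, omitting the logarithmic term of $A$. These operators preserve order and commute with the addition of constants. For all blocks $R,R'$, they therefore satisfy

$$
\|\mathcal T_{\sigma,R}\,\varphi-\mathcal T_{\sigma,R'}\,\varphi'\|_\infty\le\|\varphi-\varphi'\|_\infty+\|R-R'\| . \tag{6}
$$

Let $\varphi=\psi(\cdot,t_j)$ and $U(\cdot,t)=\mathcal T_{\sigma,R(t)}\,\varphi$. We claim that, on window $j$,

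$$
\|U(\cdot,t)-\psi(\cdot,t)\|_\infty\le Ce^{-\rho K}. \tag{7}
$$

Suppose first that $\nu>0$. Direct differentiation gives

$$
\partial_tA+\tfrac12|\nabla_xA|^2-\nu\Delta_xA=V+E.
$$

Consequently, $\Phi=e^{-U/2\nu}$ solves

$$
\partial_t\Phi=\nu\Delta\Phi-\frac{V+\langle E\rangle}{2\nu}\,\Phi . \tag{8}
$$

Here $\langle E\rangle$ is the mean of $E(x-q,q,t)$ under the probability measure proportional to $e^{-\Theta(q)/2\nu}\,\mathsf G(dq)$, where $\mathsf G$ is the centered Gaussian law of covariance $2\nu\sigma I$ and

$$
\Theta(q)=\varphi(x-q)-\varphi(x)+\widetilde R(x-q,q).
$$

By (4) and Young's inequality,

$$
\frac{|\Theta(q)|}{2\nu}\le\frac{\Lambda_0|q|+M\sigma}{2\nu}\le\frac{|q|^2}{16\nu\sigma}+\frac{C\sigma}{\nu}.
$$

Jensen's inequality bounds the normalizing integral below by $e^{-d/8-C\sigma/\nu}$. The integral over $|q|>\rho/4$ is at most $2^{d/2}e^{C\sigma/\nu-\rho^2/(256\nu\sigma)}$. For small $c_0$, that region thus has probability at most

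$$
Ce^{-\rho^2/(512\nu\sigma)}\le Ce^{-K}.
$$

Together with (5), this gives $|\langle E\rangle|\le Ce^{-\rho K}$.

At $t=t_j$ we have $R=0$, so $U$ is the solution at time $\tau$ of the unforced equation with datum $\varphi$. That solution is $\Lambda_0$-Lipschitz, and Duhamel's formula yields

$$
\|U(\cdot,t_j)-\varphi\|_\infty\le\Lambda_0\sqrt{2d\nu\tau}+\tfrac12\Lambda_0^2\tau\le Ce^{-K}.
$$

The function $e^{-\psi/2\nu}$ solves (8) with $\langle E\rangle$ removed. Both functions are positive and grow at most exponentially. The Feynman–Kac formula therefore bounds the modulus of the logarithm of their ratio by

$$
\frac{1}{2\nu}\Big(\|U(\cdot,t_j)-\varphi\|_\infty+h\sup|\langle E\rangle|\Big).
$$

This proves (7) for $\nu>0$.

For $\nu=0$, let $\nu\downarrow0$ with $K$ and $h$ fixed. The solutions of (2) converge uniformly, and the solutions of (3) converge. Estimate (6) and Laplace's principle then pass (7) to the limit.

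**Step 5: decoder.** For $t$ in window $j$, set

$$
\Psi(\cdot,t\,|\,s)=\mathcal T_{\sigma,R^j}\,\mathcal T_{h+\tau,R^{j-1}}\cdots\mathcal T_{h+\tau,R^0}\,\psi_0 .
$$

By (6), this decoder is 1-Lipschitz with respect to $|\cdot|_*$. By (6), (7) and induction over the windows, its error is at most

$$
CJe^{-\rho K}\le C(1+K)e^{-\rho K}.
$$

Taking $K=\lceil C\ell\rceil$ gives the stated accuracy and dimension. Properties 1 and 2 follow from Step 1. ∎

### A.2. Proof of Corollary 3.2

Write $g_i=\bar g_i+V_i'$, with $\bar g_i$ constant and $V_i$ periodic. Add two latent variables, starting at zero, with

$$
\dot w=\sum_i\mu_i\bar g_i,\qquad\dot W=w.
$$

Then $u(x+W,t)-w$ is the derivative of the solution of (2) with $\psi_0'=u_0$ and $V=\sum_i\mu_iV_i(x+W(t))$.

The shift leaves the moduli of the Fourier coefficients of the $V_i$ unchanged. Appendix A.1 therefore applies, with $W$ entering the source in (3). The function $\Psi(x-W,t\,|\,s)+wx$ approximates a primitive of $u$ uniformly. Take its tolerance to be $c\varepsilon^2$ and apply Lemma 2.3. ∎

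### A.3. Proof of Theorem 3.4, part 1

Reflection in $x$ replaces $f$ by $-f$, so we may assume that $f$ is convex. Let

$$
V(x,t)=\sum_i\mu_i(t)\int_0^xg_i,\qquad\psi_0(x)=\int_0^xu_0.
$$

Then $u=\partial_x\psi$, where $\psi$ is the viscosity solution of $\partial_t\psi+f(\partial_x\psi)=V$ with datum $\psi_0$.

**Step 1: characteristics.** Consider

$$
\dot X=f'(P),\qquad\dot P=\partial_xV(X,t),\qquad\dot S=Pf'(P)-f(P)+V(X,t), \tag{9}
$$

with initial value $(y,p,0)$. The Lax–Oleinik formula gives two facts.

- (a) Every solution of (9) satisfies $\psi(X(t),t)\le\psi_0(y)+S(t)$.
- (b) For every $(x,t)$, some solution with $|p|\le\Lambda$ and $X(t)=x$ attains equality.

These are classical for smooth signals and uniformly convex fluxes [20, Ch. 6]. Finite propagation speed allows $f$ and $V$ to be modified at infinity. Both facts persist when $\mu$ is approximated in $L^1$ and $f$ by $f(u)+\kappa u^2/2$, $\kappa\downarrow0$. Indeed, potentials and characteristics converge locally uniformly, and the initial points in (b) remain in a compact set.

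For $|x|\le2$, those initial points lie in a rectangle $Q$ independent of $(t,\mu)$. Since $\psi(\cdot,t)$ is $\Lambda$-Lipschitz, (a) and (b) imply

$$
\psi(x,t)=\min_{(y,p)\in Q}\big[\psi_0(y)+S(t;y,p)+\Lambda|x-X(t;y,p)|\big]. \tag{10}
$$

**Step 2: latent state and decoder.** The trajectories starting in $Q$ stay in a fixed compact set. Near that set, the right-hand side of (9) is holomorphic in the state, uniformly in $\mu$. By Gronwall's lemma, $X$ and $S$ extend holomorphically and boundedly to a complex neighborhood of $Q$, uniformly in $(t,\mu)$.

Let $s$ consist of the solutions of (9) starting from a $K\times K$ Chebyshev grid in $Q$. This is an autonomous LDM of dimension $3K^2$. The polynomial interpolants $X_s,S_s$ are linear in $s$, and approximate $X,S$ on $Q$ within $Ce^{-cK}$.

Define $\Psi(x\,|\,s)$ by (10), using these interpolants and restricting the minimum to a finite $e^{-K}$-net of $Q$. The bracket in (10) is uniformly Lipschitz in $(y,p)$, so $|\Psi-\psi|\le Ce^{-cK}$ on $[-2,2]$. Take $K=\lceil C\ell\rceil$ and apply Lemma 2.3.

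Absolute values and finite minima are computed exactly by ReLU layers, and their inputs here are affine in $(x,s)$. Thus $\Psi$ and its difference quotient have the asserted form. ∎

## Appendix B. Proofs of the lower bounds

### B.1. Proof of Theorem 3.4, part 2

**Step 1: a shock tangent to characteristics.** Since $f$ is analytic, $f''$ changes sign at an isolated zero. After translating $u$ and possibly reflecting $x$, we may assume that $f''<0$ on $[-r,0)$ and $f''>0$ on $(0,r]$. Set

$$
H(a,b)=f(a)-f(b)-f'(b)(a-b).
$$

For $b<0$ close to zero, $H(\cdot,b)$ is negative on $(b,0]$, strictly convex on $[0,r]$, and positive at $r$. It therefore has a unique zero $a\in(0,r)$. At this zero,

$$
\partial_aH>0,\qquad\partial_bH=-f''(b)(a-b)>0.
$$

Fix such a pair $(a_0,b_0)$. Nearby pairs are given by a smooth function $b=\beta(a)$ with $\beta'<0$.

On $[\beta(a),a]$, the graph of $f$ lies below its chord, and the chord has slope $f'(\beta(a))$. The jump from $a$ on the left to $\beta(a)$ on the right thus satisfies Oleinik's entropy condition and travels at that speed. We take $u_0=a_0$ for $x<0$ and $u_0=b_0$ for $x>0$.

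**Step 2: explicit solutions.** Fix a small $Z\le T/2$. Given a step function $m:[0,Z]\to[1,2]$, put $t(z)=\int_0^zm$, with inverse $z(t)$. Define

$$
\mu(t)=-1/m(z(t))\quad\text{for }t\le t(Z),\qquad\mu(t)=0\quad\text{afterwards}.
$$

Up to time $t(Z)$, the function $v=u+z(t)$ solves $\partial_tv+\partial_xf(v-z(t))=0$.

Let $v_*(z)=\beta(a_0-z)+z$. Then $v_*(0)=b_0$ and $v_*'>1$. Denote its inverse by $\zeta$. For $b_0\le v\le v_*(z)$, define

$$
x_m(v,z)=\int_0^{\zeta(v)}f'(\beta(a_0-z'))\,m(z')\,dz'+\int_{\zeta(v)}^zf'(v-z')\,m(z')\,dz' .
$$

The value $v$ travels with the shock until $z=\zeta(v)$, and along a characteristic thereafter. The two integrands agree at $z'=\zeta(v)$, so

$$
\partial_vx_m(v,z)=\int_{\zeta(v)}^zf''(v-z')\,m(z')\,dz' . \tag{11}
$$

For small $Z$, all the arguments $v-z'$ are close to $b_0$. Hence (11) is negative for $v<v_*(z)$.

At time $t(z)$, define a nonincreasing profile as follows. It equals $a_0$ to the left of $x_m(v_*(z),z)$ and $b_0$ to the right of $x_m(b_0,z)$. Between these points it is the inverse of $x_m(\cdot,z)$.

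Away from its single jump, this function is locally Lipschitz and constant along characteristics. At the jump, the values of $u$ are $a_0-z$ and $\beta(a_0-z)$, and the speed is $f'(\beta(a_0-z))$. By Step 1, it is the entropy solution. For small $Z$, all its waves remain in $(-1/2,1/2)$.

**Step 3: the recorded signal.** Suppose that $m$ and $\tilde m$ have the same integral and that $|m-\tilde m|=1$ almost everywhere. Put

$$
D(v)=x_m(v,Z)-x_{\tilde m}(v,Z).
$$

Both profiles are monotone, so Fubini's theorem gives, at their common final time,

$$
\|u-\tilde u\|_{L^1(\Omega)}\ge\int_{b_0}^{v_*(Z)}|D(v)|\,dv .
$$

Differentiating (11), we find

$$
D''(v)=-\zeta'(v)f''(v-\zeta(v))\,(m-\tilde m)(\zeta(v))+\int_{\zeta(v)}^Zf'''(v-z')(m-\tilde m)(z')\,dz' .
$$

The first term has modulus at least $2\kappa$, with $\kappa>0$ independent of small $Z$. The second has modulus at most $CZ$. Fix $Z$ so that $CZ\le\kappa$.

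Let $I$ be an interval on which $m-\tilde m$ is constant. On $v_*(I)$, which has length at least $|I|$, the function $D''$ has constant sign and modulus at least $\kappa$. A three-point second difference then shows that

$$
\int_{v_*(I)}|D|\ge c|I|^3. \tag{12}
$$

**Step 4: antipodal pair.** Let $n=n_0(\varepsilon)$. For $e\in S^{n+1}$, divide $[0,Z]$ into consecutive intervals of lengths $Ze_1^2,\dots,Ze_{n+2}^2$. On interval $j$, set

$$
m_e=\tfrac32+\tfrac12\operatorname{sign}e_j .
$$

The final time and the signal depend continuously on $e$, and $|m_e-m_{-e}|=1$ almost everywhere. Lemma 2.2 and (12) give some $e$ for which

$$
2\varepsilon\ge cZ^3\sum_je_j^6\ge\frac{cZ^3}{(n+2)^2}.
$$

This proves the claim. ∎

### B.2. Proof of Theorem 3.7

Only the lower bound remains. Write $g=g_2$ and $t_1=\min(T,1/4)$.

Let $u_0$ be the pure jump function that vanishes for $x<0$ and jumps upward by $4^{-j}$ at each dyadic rational in $(0,1/2)$ with reduced denominator $2^j$. Then $0\le u_0\le1/8$. If $M$ is a power of two, every node $y=i/M\in(0,1/2)$ carries a jump of size at least $M^{-2}$. Denote by $I_y$ the middle third of $[u_0(y^-),u_0(y^+)]$.

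**Step 1: the signals.** For a large integer $K$, divide $[0,t_1]$ into $K^2$ cells of length $\tau=t_1/K^2$. Cell $r$ has *class* $a=r\bmod K\in\{0,\dots,K-1\}$. We call its second half a *plateau*.

Choose $\mu_1$ so that the solution of $\ddot W=\mu_1$, $W(0)=\dot W(0)=0$, equals

$$
W_a=\frac{a\tau^2}{16K}
$$

on every plateau of class $a$. This is possible because an acceleration bounded by one can move a particle from rest to rest by any distance up to $\tau^2/16$ in time $\tau/2$.

Let $\theta$ be constant on each plateau and zero elsewhere, with $\|\theta\|_\infty=1$. These functions form a set homeomorphic to $S^{K^2-1}$ by an odd map. We will take $\mu_2=\eta\theta$ with $\eta$ small. Define

$$
D_\theta(y,p)=\int_0^{t_1}t\,\theta(t)\,g(y+pt+W(t))\,dt .
$$

This function is holomorphic and bounded by one for $|\operatorname{Im}y|\le1/4$ and $|p|\le1$.

**Step 2: a lower bound for $D_\theta$.** Let $m_{a,l}$ be the integral of $\theta(t)t^{l+1}$ over the plateaus of class $a$. For $k\ge1$, the coefficient of $e^{iky}p^l$ in $D_\theta$ is

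$$
e^{-k}\frac{(ik)^l}{l!}\sum_{a=0}^{K-1}e^{ikW_a}m_{a,l}. \tag{13}
$$

Choose a class $a$ containing a plateau where $|\theta|=1$. By placing roots midway between consecutive plateaus of this class, we obtain a polynomial $\pi$ of degree less than $K$, with leading coefficient $\pm1$, such that $\theta\pi\ge0$ on the class. There we have $|\pi|\ge(\tau/4)^K$, and the coefficients of $\pi$ have $\ell^1$ norm at most $2^K$. Integrating $t\theta\pi$ shows that

$$
|m_{a,l}|\ge K^{-CK}\quad\text{for some }l<K.
$$

The points $e^{iW_a}$ lie on the unit circle and are $K^{-C}$-separated. Their Lagrange polynomials therefore have coefficients of $\ell^1$ norm at most $K^{CK}$. It follows that (13) has modulus at least $K^{-CK}$ for some $1\le k\le K$. Cauchy's estimate gives

$$
\sup_{y\in\mathbb R,\ |p|\le1/2}|D_\theta(y,p)|\ge K^{-CK}. \tag{14}
$$

**Step 3: restriction to the jumps.** We use the two-constants theorem [22]: if $|G|\le1$ is holomorphic in a domain and $|G|\le\delta\le1$ on a slit, then $|G|\le\delta^{\omega}$, where $\omega$ is the harmonic measure of the slit.

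For an interval $I\subset[0,1/8]$ in the unit disc, we have $\omega\ge c/\log(1/|I|)$ on $|p|\le1/2$. Indeed, the Green potential of normalized length on $I$ is at most $C\log(1/|I|)$ everywhere and at least $c$ on that smaller disc.

Let $M\ge128$ be a power of two, put $N=M/64$, and set

$$
\delta=\max_{y\in\{1/M,\dots,N/M\}}\int_{I_y}|D_\theta(y,p)|\,dp .
$$

Since $D_\theta$ has bounded derivatives, $|D_\theta(y,\cdot)|\le CM^2\sqrt\delta$ on each $I_y$. The two-constants theorem then bounds $|D_\theta|$, at these nodes and for all $|p|\le1/2$, by

$$
\delta_1=(CM^2\sqrt\delta)^{c/\log M}.
$$

Now fix $p$ and interpolate in $y$ at the $N$ nodes. On $[1/M,1/64]$, the Lebesgue constant is at most $2^N$. By Cauchy's estimate, the remainder is at most $4^N64^{-N}$. A second application of the two-constants theorem, with the slit $[1/128,1/64]$, and periodicity in $y$ give

$$
\sup_{y\in\mathbb R,\ |p|\le1/2}|D_\theta|\le\big(2^N\delta_1+16^{-N}\big)^{\omega_0}
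$$

for an absolute constant $\omega_0>0$.

Choose $M$ comparable to a sufficiently large multiple of $K\log K$. Comparison with (14) yields $\delta_1\ge e^{-CK\log K}$. Hence, uniformly in $\theta$,

$$
\delta\ge\delta_*:=e^{-CK(\log K)^2}. \tag{15}
$$

**Step 4: the solution in a rarefaction fan.** Fix one of the nodes $y$, take $p\in I_y$, and let $x=y+pt_1+W(t_1)\in\Omega$. For small $\eta$, the contraction principle gives a solution of

$$
\ddot Y=\eta\theta(t)\,g(y+pt+W+Y),\qquad Y(0)=Y(t_1)=0,
$$

with $|Y|+|\dot Y|\le C\eta$. Thus $\gamma(t)=y+pt+W+Y$ is a characteristic from $y$ to $x$. If $\eta\le cM^{-2}$, its initial velocity lies in $[u_0(y^-),u_0(y^+)]$, the subdifferential of $\psi_0$ at $y$.

The Lax–Oleinik action

$$
\psi_0(\gamma(0))+\int_0^{t_1}\big(\tfrac12\dot\gamma^2+V(\gamma,t)\big)\,dt
$$

is strictly convex on curves ending at $x$, because $\psi_0$ is convex and $\eta t_1^2\|g'\|_\infty<1$. Therefore $\gamma$ is its minimizer, and $u(x,t_1)=\dot\gamma(t_1)$ for almost every such $x$. Since $t_1\dot Y(t_1)=\int_0^{t_1}t\,\ddot Y\,dt$, we obtain

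$$
u(x,t_1)=p+\dot W(t_1)+\frac{\eta}{t_1}D_\theta(y,p)+O(\eta^2).
$$

Integrate over the fan that attains the maximum in the definition of $\delta$. By (15), the solutions corresponding to $\theta$ and $-\theta$ differ in $L^1(\Omega)$ by at least $2\eta\delta_*-C\eta^2$.

Take $\eta=c\delta_*$, which meets the smallness conditions above for large $K$. The difference is then at least $e^{-CK(\log K)^2}$ for every $\theta$.

**Step 5: conclusion.** By Lemma 2.2, the inequality $n_0(\varepsilon)\le K^2-2$ implies $2\varepsilon\ge e^{-CK(\log K)^2}$. This fails for $K=\lfloor c\ell/(\log\ell)^2\rfloor$ when $c$ and $\varepsilon$ are small. Hence $n_0(\varepsilon)\ge c\,\ell^2/(\log\ell)^4$. ∎
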